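\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Et}{\tilde{\mathrm{E}}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\oor}{\mathrm{o}}
\newcommand{\sm}{\setminus}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The maximum R\'enyi entropy rate of a stationary $m$-dependent sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one random vector with a given covariance matrix, the R\'enyi entropy is maximized by a Pearson type II or a Student distribution. We solve the corresponding problem for the entropy rate of a stationary $m$-dependent sequence in $R^d$ with given mean and nonsingular marginal covariance. For orders $1<q\le\infty$ and $(m+1)d/((m+1)d+2)<q<1$, the maximal rate is the classical one-vector maximum with the conjugate exponent $q/(q-1)$ replaced by $q/(q-1)+md/2$. Exactly one law attains it, that of an explicit moving product of independent variables. For smaller $q>0$ the supremum is infinite. The upper bound comes from a moment--entropy inequality for arbitrary finite dependency graphs, built on Shearer's polynomial from the Lov\'asz local lemma. When the bound in this inequality is finite, it is attained for some choice of moments if and only if the graph is chordal.
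\end{abstract}

\noindent\emph{AMS subject classification:} 94A17, 60G10, 60E15, 05C69
\medskip

\noindent\emph{Keywords:} Maximum entropy, R\'enyi entropy rate, $m$-dependence, dependency graph, chordal graph, Lov\'asz local lemma

\section{Introduction}

A random vector $X$ with density $p$ has R\'enyi entropy
$$
h_q(X):=\frac1{1-q}\log\int p(z)^q\,dz,\quad q\in(0,1)\cup(1,\infty),\qquad h_\infty(X):=-\log\|p\|_\infty .
$$
We put $h_q(X):=-\infty$ if there is no density. The (upper) entropy rate of a sequence $\{X_i\}$ is
$$
\bar h_q(\{X_i\}):=\limsup_{n\to\infty}\frac1n\,h_q(X_1,\ldots,X_n).
$$
Distributions that maximize these quantities under moment constraints serve as reference models and as null hypotheses for entropy-based tests. For $q=2$ they minimize the asymptotic probability that two independent copies nearly coincide.

Two extreme cases of the problem are understood. For one vector with a given covariance matrix, and hence for independent sequences, the maximizer is of Pearson type II if $q>1$ and of Student type if $d/(d+2)<q<1$ (Costa et al., 2003, Johnson and Vignat, 2007, Lutwak et al., 2007). For real stationary sequences with unrestricted dependence, Bunte and Lapidoth (2016) show that the supremum of the rate is the Gaussian \emph{Shannon} entropy if $q>1$ and is infinite if $q<1$. Thus dependence can increase the R\'enyi entropy, which never happens for the Shannon entropy. This raises the question of how much can be gained from dependence of a given range, and by which process.

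K\"allberg, Leonenko and Seleznjev (2013) study the maximum entropy principle for stationary $m$-dependent sequences at the level of the marginal distribution. They construct such sequences with the Pearson type II marginal and obtain a consistent goodness of fit test. Here we maximize the entropy of the whole sequence. We find the maximal rate for every $m$, $d$ and $q\neq1$, and prove that the maximizer is unique whenever this rate is finite. For $q>1$ and $m\ge1$, its marginal differs from the one-vector maximizer. We also solve the problem for finite families with any chordal dependency graph.

The classical proof applies H\"older's inequality to the test function $(1-|z|^2)_+$. We replace this function by the truncated independence polynomial of the dependency graph, evaluated at the squared norms of the observations. This polynomial governs the sharp form of the Lov\'asz local lemma (Shearer, 1985, Scott and Sokal, 2005), and we bound its expectation by Shearer's induction. Its factorization on chordal graphs is known; see Radchenko and Rodriguez Villegas (2021), who characterize chordality by a hypergeometric property of the polynomial, and Danielewska et al.\ (2023). The squared norms of our finite maximizers follow, up to scale, the graph Dirichlet and graph inverted Dirichlet laws, which the latter paper introduces as priors for discrete graphical models. To our knowledge, their extremal property has not been observed before. Uniqueness for the rate requires a separate argument, because the rate ignores subexponential losses in H\"older's inequality.

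We use the following notation. Let $|\cdot|$ be the Euclidean norm in $R^d$, and put
$$
a:=\frac d2,\qquad \tau:=\frac q{q-1},\qquad
\sigma:=\begin{cases}-1,&q>1,\\ +1,&q<1,\end{cases}
$$
with $\tau:=1$ for $q=\infty$. We set $t_+^b:=0$ for $t\le0$, also when $b=0$. For $b\ge0$ if $\sigma=-1$, and for $b<-a$ if $\sigma=+1$, let
$$
I(b):=\int_{R^d}(1+\sigma|y|^2)_+^b\,dy=
\begin{cases}\pi^a\,\Gamma(b+1)/\Gamma(b+1+a),&\sigma=-1,\\
\pi^a\,\Gamma(-b-a)/\Gamma(-b),&\sigma=+1.\end{cases}
$$
For $b\ge1$ and $b<-a$, respectively, define the density
$$
f_b(y):=(1+\sigma|y|^2)_+^{b-1}/I(b-1).
$$
If $Y$ has this density and $V:=1+\sigma|Y|^2$, then
\begin{equation}\label{mom}
\Ex V=v(b):=\frac{I(b)}{I(b-1)}=\frac b{b+a},\qquad \Ex|Y|^2=\frac d{|2b+d|}.
\end{equation}
Throughout, $V_j$ is obtained from $Y_j$ (or $y_j$) in this way. Finally, let
\begin{equation}\label{F}
F(b):=\log I(b)-b\log v(b)+a\log|2b+d|,\qquad q_k:=\frac{kd}{kd+2}.
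\end{equation}
The classical result says that $F(\tau)$ is the largest entropy of order $q$ in $R^d$ under identity covariance.

Section 2 states the results for finite families and for stationary sequences. Section 3 applies them to $\epsilon$-keys and to a Burg-type problem. The proofs are in Section 4.

\section{Main results}

Let $G$ be a simple graph on $[n]:=\{1,\ldots,n\}$. Write $i\sim j$ for adjacent vertices, $N(i)$ for the set of neighbors of $i$, and $N[i]:=N(i)\cup\{i\}$. A family $X=(X_1,\ldots,X_n)$ of random $d$-vectors is \emph{$G$-dependent} if $(X_i)_{i\in S}$ and $(X_i)_{i\in S'}$ are independent whenever $S$ and $S'$ are disjoint and no edge joins them. A sequence is \emph{$m$-dependent} if $(X_j)_{j\le i}$ and $(X_j)_{j>i+m}$ are independent for every $i$. Its first $n$ terms are then $G$-dependent for the graph with $i\sim j$ if $0<|i-j|\le m$.

A graph is \emph{chordal} if it has no induced cycle of length at least four. Equivalently, its vertices can be numbered so that the neighbors of $j$ that are larger than $j$ are pairwise adjacent, for every $j$ (Fulkerson and Gross, 1965). We always number chordal graphs in this way and put
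$$
k_j:=\#\{i>j:\ i\sim j\}.
$$
The largest clique has $\omega=1+\max_j k_j$ vertices. The graph of $m$-dependence is chordal, with $k_j=\min(m,n-j)$.

\subsection{Finite families with a dependency graph}

For $S\subseteq[n]$ and $x\in[0,\infty)^n$, define the independence polynomial
$$
Z_S(x):=\sum_{A}\ \prod_{i\in A}\sigma x_i,
$$
where $A$ runs over the subsets of $S$ that contain no edge, the empty set included. Let
$$
\Omega_S:=\{x\in[0,\infty)^n:\ Z_{S'}(x)>0\ \mbox{for all }S'\subseteq S\},\qquad Z_S^+:=Z_S\,1_{\Omega_S}.
$$
The index is omitted when $S=[n]$. For $\sigma=-1$ the set $\Omega$ is Shearer's region, and for $\sigma=+1$ it is the whole orthant. For $z\in(R^d)^n$ write $x(z):=(|z_1|^2,\ldots,|z_n|^2)$, and set
$$
C_G:=\int_{(R^d)^n}Z^+(x(z))^\tau\,dz.
$$
This constant is always finite for $q>1$.

\begin{theorem}\label{th:graph}
Let $q\in(0,1)\cup(1,\infty]$ and $C_G<\infty$.
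\begin{itemize}
\item[(i)] If $\mu\in\Omega$ and $X$ is $G$-dependent with $\Ex|X_i|^2\le\mu_i$ for all $i$, then
\begin{equation}\label{main}
h_q(X)\le\log C_G-\tau\log Z(\mu).
\end{equation}
Equality implies that the density of $X$ is proportional to $Z(x(z))^{\tau-1}$ on $\{z:x(z)\in\Omega\}$ and vanishes elsewhere.
\item[(ii)] Equality in \eqref{main} holds for some $\mu$ and $X$ as in (i) if and only if $G$ is chordal.
\end{itemize}
\end{theorem}

For chordal graphs this determines the maximum and the maximizer.

\begin{theorem}\label{th:chordal}
Let $G$ be chordal, and consider all $G$-dependent families with $\Ex|X_i|^2\le d$ for every $i$. Put $b_j:=\tau+ak_j$.
\begin{itemize}
\item[(i)] If $1<q\le\infty$ or $q_\omega<q<1$, then
$$
\max h_q(X)=\sum_{j=1}^nF(b_j).
$$
The only maximizing law is that of
\begin{equation}\label{fin}
X_i=|2b_i+d|^{1/2}\,Y_i\prod_{j<i,\ j\sim i}\left(\frac{V_j}{v(b_j)}\right)^{1/2},\qquad i\in[n],
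\end{equation}
where the $Y_j$ are independent with densities $f_{b_j}$.
\item[(ii)] If $0<q\le q_\omega$, then $\sup h_q(X)=\infty$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 1.} (i) By symmetry, the vectors \eqref{fin} are centered and uncorrelated, and each has identity covariance. The complete graph gives the classical maximizer in $R^{nd}$, and the empty graph gives $n$ independent copies of the one in $R^d$.

\noindent(ii) The numbers $k_j$ are the roots of the chromatic polynomial of $G$, so the maximum depends on a chordal graph only through this polynomial. For example, it is the same for all trees on $n$ vertices.

\noindent(iii) For graphs that are not chordal, such as square grids, we obtain the bound \eqref{main} but do not determine the maximum.

\subsection{Stationary $m$-dependent sequences}

Fix $m\ge0$ and put
$$
b:=\tau+am=\frac q{q-1}+\frac{md}2 .
$$
For $q<1$, the condition $b<-a$ is equivalent to $q>q_{m+1}$. If $q>1$ or $q_{m+1}<q<1$, let $\{Y_i\}_{i=-\infty}^\infty$ be independent with density $f_b$, and define
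\begin{equation}\label{star}
X_i^*:=|2b+d|^{1/2}\,Y_i\prod_{j=1}^m\left(\frac{1+\sigma|Y_{i-j}|^2}{v(b)}\right)^{1/2}.
\end{equation}
This is a stationary $m$-dependent white noise with identity covariance.

\begin{theorem}\label{th:rate}
Consider all strictly stationary $m$-dependent sequences in $R^d$ with mean zero and a given positive definite marginal covariance matrix $\Sigma$.
\begin{itemize}
\item[(i)] If $1<q\le\infty$ or $q_{m+1}<q<1$, then
$$
\max\bar h_q(\{X_i\})=F\Big(\tau+\frac{md}2\Big)+\frac12\log\det\Sigma ,
$$
and $h_q(X_1^*,\ldots,X_n^*)=nF(b)+\Or(1)$ as $n\to\infty$.
\item[(ii)] For these $q$, the maximum is attained if and only if $\{X_i\}$ has the law of $\{\Sigma^{1/2}X_i^*\}$.
\item[(iii)] If $0<q\le q_{m+1}$, then $\sup\bar h_q(\{X_i\})=\infty$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 2.} Stirling's formula gives $F(b)=a\log(2\pi e)-a/(2b)+\Or(b^{-2})$ as $b\to\infty$. For fixed $d$ and $1<q\le\infty$, the maximal rate is therefore
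$$
\frac12\log\det(2\pi e\Sigma)-\frac1{2m}+\Or(m^{-2})\quad\mbox{as }m\to\infty .
$$
For $d=1$ the limit is the supremum of Bunte and Lapidoth (2016). The correction $1/(2m)$ depends on neither $q$ nor $d$. For $q<1$, the supremum becomes infinite at a finite range, namely when $(m+1)d\ge2q/(1-q)$.
\medskip

\noindent\textbf{Remark 3.} (i) If $q>1$ and $m\ge1$, the support of $X_i^*$ is a ball of squared radius $(2b+d)v(b)^{-m}>2\tau+d$. Hence, by Theorem \ref{th:rate}(ii), no sequence whose marginal maximizes $h_q$ can maximize $\bar h_q$.

\noindent(ii) Time reversal preserves the rate. Uniqueness therefore implies that the one-sided product \eqref{star} is a reversible process.
\medskip

\noindent\textbf{Example 1.} Let $q=2$, and let $K_N$ be the maximum of $e^{h_2}$ in $R^N$ under identity covariance, with $K_0:=1$. These are the constants in the test of K\"allberg et al.\ (2013). Theorem \ref{th:chordal} for complete graphs gives $\log K_{kd}=\sum_{j=0}^{k-1}F(2+aj)$. So, for identity $\Sigma$,
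$$
\max e^{\bar h_2}=K_{(m+1)d}/K_{md}.
$$
For $d=1$ and $m=0,1,2$ the values are approximately $3.727$, $3.793$ and $3.841$. They tend to $\sqrt{2\pi e}\approx4.133$ as $m\to\infty$.
\medskip

\noindent\textbf{Example 2.} Let $\{U_i\}$ be stationary, $m$-dependent and nonnegative, with mean one. Let $X_i\in R^2$ have length $\sqrt{2U_i}$, with directions that are uniform and independent of each other and of $\{U_i\}$. Then $X_i$ has identity covariance and $\bar h_q(\{X_i\})=\bar h_q(\{U_i\})+\log2\pi$. The sequence \eqref{star} with $d=2$ is of this form. Hence, for $1<q\le\infty$ or $(m+1)/(m+2)<q<1$,
$$
\max e^{\bar h_q(\{U_i\})}=\Big(1+\frac1{\tau+m}\Big)^{\tau+m}.
$$

\section{Applications}

\noindent\emph{Best possible $\epsilon$-keys}
\smallskip

Suppose that a database record $X=(X_1,\ldots,X_n)$ consists of real attributes with variances $s_1^2,\ldots,s_n^2$, a chordal dependency graph, and a square integrable joint density. Let $X'$ be an independent record. As $\epsilon\to0$, the probability that $X$ and $X'$ lie within distance $\epsilon$, divided by the volume of the $\epsilon$-ball, tends to $e^{-h_2(X)}$. This constant measures how well the attributes distinguish records, that is, their quality as an $\epsilon$-key (see K\"allberg et al., 2013). By Theorem \ref{th:chordal} with $d=1$, its smallest possible value is
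$$
\prod_{j=1}^n s_j^{-1}e^{-F(2+k_j/2)} .
$$
Up to location, a single record distribution achieves it.
\bigskip

\noindent\emph{A Burg-type theorem}
\smallskip

Burg's theorem states that a Gaussian autoregression maximizes the Shannon entropy rate when the first autocovariances are given (see Cover and Thomas, 2006, Ch.\ 12). Bunte and Lapidoth (2016) find the corresponding supremum of the R\'enyi rate. With $m$-dependent residuals we obtain an exact maximum.

Let $d=1$, and let $\gamma_0,\ldots,\gamma_k$ form a positive definite Toeplitz matrix. Denote by $\vartheta_1,\ldots,\vartheta_k$ and $s^2$ the Yule--Walker coefficients and the prediction error variance.

\begin{proposition}\label{burg}
Let $1<q\le\infty$. Consider the centered strictly stationary sequences with autocovariances $\gamma_0,\ldots,\gamma_k$ whose residuals $\varepsilon_i:=X_i-\sum_{j=1}^k\vartheta_jX_{i-j}$ are $m$-dependent. Their maximal rate is $F(\tau+m/2)+\log s$. It is attained by the autoregression with $\varepsilon_i=sX_i^*$.
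\end{proposition}

\section{Proofs}

We begin with three lemmas. The first is the standard H\"older argument.

\begin{lemma}\label{holder}
Let $X$ have density $p$. Let $T\ge0$ be measurable, and strictly positive if $q<1$. If $\int T^\tau$ and $\Ex T(X)$ are positive and finite, then
$$
h_q(X)\le\log\int T^\tau-\tau\log\Ex T(X).
$$
For $q<\infty$, equality holds if and only if $p$ is proportional to $T^{\tau-1}$. For $q=\infty$, it holds if and only if $p=\|p\|_\infty$ almost everywhere on $\{T>0\}$.
\end{lemma}

\noindent\textit{Proof.} We have $h_q(X)=-\tau\log\|p\|_q$. For $q>1$, use $\int pT\le\|p\|_q\|T\|_\tau$. For $q<1$, use
$$
\int p^q=\int(pT)^qT^{-q}\le\Big(\int pT\Big)^q\Big(\int T^\tau\Big)^{1-q}.
$$
The equality cases are those of H\"older's inequality. \hfill$\Box$
\medskip

Separating the sets that contain a vertex $i\in S$ gives the recursion
\begin{equation}\label{rec}
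Z_S=Z_{S\sm i}+\sigma x_iZ_{S\sm N[i]}.
\end{equation}
Part (i) of the next lemma is known (see Scott and Sokal, 2005). For variables with values in $\{0,1\}$, the inequality in (iii) is Shearer's theorem.

\begin{lemma}\label{shearer}
Let $\sigma=-1$.
\begin{itemize}
\item[(i)] If $x\in\Omega_S$, $S'\subseteq S$ and $U\subseteq[n]$, then $1\le Z_{S'\sm U}/Z_{S'}\le Z_{S\sm U}/Z_S$.
\item[(ii)] For $i\in S$ and all $x\in[0,\infty)^n$, we have $Z_S^+=(Z^+_{S\sm i}-x_iZ^+_{S\sm N[i]})_+$.
\item[(iii)] Let $x$ be a $G$-dependent family of nonnegative random variables with $\Ex x_i\le\mu_i$, where $\mu\in\Omega$. Then $\Ex Z^+(x)\ge Z(\mu)$. If equality holds and $x$ has a density, then $x\in\Omega$ almost surely.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} (i) By \eqref{rec}, removing a vertex does not decrease the polynomial on $\Omega_S$. This gives the first inequality. For the second, use induction on the size of $S$. If $i\in S'$, the induction hypothesis for $S\sm i$ yields
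\begin{equation}\label{sub}
\frac{Z_S}{Z_{S\sm i}}=1-x_i\frac{Z_{S\sm N[i]}}{Z_{S\sm i}}
\le1-x_i\frac{Z_{S'\sm N[i]}}{Z_{S'\sm i}}=\frac{Z_{S'}}{Z_{S'\sm i}} .
\end{equation}
This is the claim for $U=\{i\}$. For $i\notin S'$, that claim follows from the first inequality. A general $U$ is removed one vertex at a time.

(ii) Both sides vanish outside $\Omega_{S\sm i}$. Inequality \eqref{sub} requires only that $x\in\Omega_{S\sm i}$. For such $x$ it shows that $x\in\Omega_S$ if and only if $Z_S(x)>0$. Now apply \eqref{rec}.

(iii) Put $g_S:=\Ex Z_S^+(x)$. Since $x_i$ is independent of $(x_j)_{j\notin N[i]}$, part (ii) gives
\begin{equation}\label{g}
g_S=\Ex(Z^+_{S\sm i}-x_iZ^+_{S\sm N[i]})_+\ge g_{S\sm i}-\mu_ig_{S\sm N[i]} .
\end{equation}
We show by induction on the size of $S$ that $g_S/g_{S\sm i}\ge Z_S(\mu)/Z_{S\sm i}(\mu)>0$. Removing the neighbors of $i$ one at a time, the hypothesis gives
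$$
g_{S\sm N[i]}/g_{S\sm i}\le Z_{S\sm N[i]}(\mu)/Z_{S\sm i}(\mu).
$$
Together with \eqref{g} and \eqref{rec}, this completes the induction. Thus $g_S/Z_S(\mu)$ is nondecreasing in $S$. It equals one for $S=\emptyset$, which proves the inequality.

In the case of equality, $g_S=Z_S(\mu)$ for all $S$. Then \eqref{g} is an equality, so the expression under the positive part is almost surely nonnegative. If $x\in\Omega_{S\sm i}$ almost surely, this expression is $Z_S(x)$. It is almost surely nonzero because $x$ has a density, and so $x\in\Omega_S$ almost surely. Induction finishes the proof. \hfill$\Box$

\begin{lemma}\label{change}
Let $G$ be chordal. The map $y\mapsto z(y)$ given by
$$
z_i:=y_i\prod_{j<i,\ j\sim i}V_j^{1/2}
$$
is a bijection from $\{y:\ V_j>0\mbox{ for all }j\}$ onto $\{z:\ x(z)\in\Omega\}$. Its Jacobian is $\prod_jV_j^{ak_j}$, and $Z_{[l]}(x(z))=V_1\cdots V_l$ for $l\le n$.
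\end{lemma}

\noindent\textit{Proof.} Let $x=x(z)$ and suppose that $V_1=1+\sigma x_1>0$. Put $x'_j:=x_j/V_1$ for $j\sim1$, and $x_j':=x_j$ otherwise. Since $N[1]$ is a clique, a set without edges contains at most one of its vertices. For $1\in S$ and $S':=S\sm N[1]$, we get
$$
Z_S(x)=(1+\sigma x_1)Z_{S'}(x)+\sigma\sum_{j\in S,\ j\sim1}x_jZ_{S'\sm N(j)}(x)=V_1Z_{S\sm1}(x').
$$
Hence $x\in\Omega$ implies $V_1>0$ and $x'\in\Omega_{[n]\sm1}$. For the converse it remains to treat $\sigma=-1$ and $1\notin S$. In that case
$$
Z_S(x)=Z_{S\cup\{1\}}(x)+x_1Z_{S\sm N(1)}(x')>0 .
$$
Induction on $n$ now gives the bijection and the product formula. The derivative of the map is block triangular, and its $i$th diagonal block is $\prod_{j<i,\,j\sim i}V_j^{1/2}$ times the $d\times d$ identity. This gives the Jacobian. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{th:graph}.} (i) We may assume that $X$ has a density. Apply Lemma \ref{holder} to $T(z)=Z^+(x(z))$. If $q>1$, then $\tau>0$ and $\Ex T(X)\ge Z(\mu)$ by Lemma \ref{shearer}(iii). If $q<1$, then $\tau<0$ and $\Ex T(X)\le Z(\mu)$, because the coefficients of $Z$ are positive and the variables in each monomial are independent. This proves \eqref{main}. The statement on equality follows from Lemma \ref{holder}, combined for $q=\infty$ with the last part of Lemma \ref{shearer}(iii).
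\medskip

\noindent(ii) \emph{Chordal graphs.} By Lemma \ref{change}, $C_G=\prod_jI(b_j)$ with $b_j=\tau+ak_j$. For $q<1$, finiteness of $C_G$ means that $b_j<-a$ for all $j$. Take independent $Y_j$ with densities $f_{b_j}$, and let $X:=z(Y)$. Each $Y_j$ enters only the coordinates indexed by $j$ and its larger neighbors. These form a clique, so $X$ is $G$-dependent. Its density is proportional to $\prod_jV_j^{b_j-1-ak_j}=Z^{\tau-1}$ on $\{x(z)\in\Omega\}$. Put
\begin{equation}\label{mu}
\mu_i:=\Ex|X_i|^2=\frac d{|2b_i+d|}\prod_{j<i,\ j\sim i}v(b_j).
\end{equation}
Then $\mu=x(z(y))$ for any $y$ with $|y_j|^2=\Ex|Y_j|^2$. By Lemma \ref{change}, $\mu\in\Omega$ and $Z(\mu)=\prod_jv(b_j)=\Ex T(X)$. Lemma \ref{holder} gives equality in \eqref{main}.
\medskip

\noindent\emph{Other graphs.} Suppose that equality holds and that a vertex $i$ lies on an induced cycle of length at least four. Put $N:=N(i)$ and $R:=[n]\sm N[i]$, and let $k$ be the size of $N$. By (i), the vector $x=x(X)$ has a density proportional to $Z(x)^{\tau-1}\prod_jx_j^{a-1}$ on $\Omega$. We show that $x_i$ and $x_R:=(x_j)_{j\in R}$ cannot be independent.

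Fix $x_R$ satisfying the inequalities that define $\Omega_R$. For $A\subseteq N$, put $\alpha_A:=Z_{R\sm N(A)}/Z_R>0$, where $N(A):=\bigcup_{j\in A}N(j)$. Define
$$
W(x_N):=\sigma\Big(\frac{Z_{N\cup R}}{Z_R}-1\Big)=\sigma\sum_A\alpha_A\prod_{j\in A}\sigma x_j ,
$$
where $A$ runs over the nonempty subsets of $N$ without edges. By \eqref{rec}, $Z=Z_R(1+\sigma x_i+\sigma W)$. Let $\lambda_{x_R}$ be the image under $W$ of the measure $\prod_{j\in N}x_j^{a-1}dx_j$, restricted to those $x_N$ for which $x\in\Omega_{N\cup R}$. Using Lemma \ref{shearer}(ii) if $\sigma=-1$, we see that the conditional density of $x_i$ given $x_R$ is proportional to
$$
x_i^{a-1}\int(1+\sigma x_i+\sigma t)_+^{\tau-1}\,\lambda_{x_R}(dt).
$$
This integral transform determines the measure. Indeed, for $\sigma=-1$ it is a Riemann--Liouville integral of a finite measure on $[0,1)$. For $\sigma=+1$ it is a generalized Stieltjes transform, which can be inverted by two Laplace inversions. Independence therefore forces the measures $\lambda_{x_R}$ to be proportional to one fixed measure, for almost all $x_R$.

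We examine these measures near zero. On the domain of integration, $W\ge\alpha_{\{j\}}x_j$ for every $j\in N$. This is clear for $\sigma=+1$, and it follows from $Z_{N\cup R}\le Z_{R\cup\{j\}}$ for $\sigma=-1$. Also, all sufficiently small $x_N$ belong to the domain. Substitute $\alpha_{\{j\}}x_j=t\rho u_j$, where $\rho\ge0$ and $u$ lies in the unit simplex. Then $W\le t$ implies $\rho\le k$, and, uniformly for such $\rho$,
$$
\frac Wt=\rho+\sigma t\rho^2{\sum}'\beta_{jl}u_ju_l+\Or(t^2),\qquad
\beta_{jl}:=\frac{\alpha_{\{j,l\}}}{\alpha_{\{j\}}\alpha_{\{l\}}} .
$$
Here $\sum'$ runs over the unordered nonadjacent pairs in $N$. So the condition $W\le t$ becomes $\rho\le1-\sigma t\sum'\beta_{jl}u_ju_l+\Or(t^2)$. In the new variables, the measure is a multiple of $t^{ak}\rho^{ak-1}d\rho$ times the Dirichlet$(a,\ldots,a)$ law of $u$. Integration gives
$$
\lambda_{x_R}([0,t])=C(x_R)\,t^{ak}\Big(1-\sigma t\,\frac{a^2}{ak+1}{\sum}'\beta_{jl}+\Or(t^2)\Big),\qquad C(x_R)>0 .
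$$
Proportionality now implies that the rational function $\sum'\beta_{jl}$ of $x_R$ is constant.

Replacing $x_R$ by $-x_R$ if necessary, we may take $\sigma=-1$ in this algebraic identity. Every $\beta_{jl}$ equals one at $x_R=0$. On $\Omega_R$ we have $\beta_{jl}\le1$, by Lemma \ref{shearer}(i) with $S=R$, $S'=R\sm N(l)$ and $U=N(j)$. Hence every $\beta_{jl}$ is identically one.

Let $j$ and $l$ be the neighbors of $i$ on the cycle. Label the remaining vertices of the cycle $1,\ldots,r$ in order, and set all other coordinates of $x_R$ to zero. If $r=1$, then $\beta_{jl}=1-x_1$. If $r\ge2$, induction with \eqref{rec} gives the continuant identity
$$
Z_{[1,r]}Z_{[2,r-1]}-Z_{[1,r-1]}Z_{[2,r]}=-x_1\cdots x_r ,
$$
so that $\beta_{jl}=1-x_1\cdots x_r/(Z_{[1,r-1]}Z_{[2,r]})$. In neither case is $\beta_{jl}$ identically one. This contradiction completes the proof. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{th:chordal}.} (i) Take $\mu$ from \eqref{mu} and apply Theorem \ref{th:graph}(i) to the vectors $(\mu_i/d)^{1/2}X_i$. This gives
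$$
h_q(X)\le\sum_j\big(\log I(b_j)-\tau\log v(b_j)+a\log(d/\mu_j)\big).
$$
By \eqref{mu}, $\sum_j\log(d/\mu_j)=\sum_j(\log|2b_j+d|-k_j\log v(b_j))$. The bound therefore equals $\sum_jF(b_j)$. The preceding proof shows that \eqref{fin} attains it, and Theorem \ref{th:graph}(i) shows that no other law does.

(ii) By \eqref{F}, $F(-a-\delta)=-(1+\delta)\log\delta+\Or(1)\to\infty$ as $\delta\downarrow0$. Let an order $q'$ decrease to $q_\omega$. In the maximum of order $q'$, the terms with $k_j=\omega-1$ tend to infinity and the others stay bounded. Since $h_q\ge h_{q'}$ for $q\le q'$, the claim follows. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{th:rate}.} A linear change of variables reduces the statement to identity $\Sigma$. In (i) and (ii), write $v:=v(b)$ and $c^2:=|2b+d|v^{-m}$. Then $X_i^*=cY_i\prod_{j=1}^mV_{i-j}^{1/2}$ and
\begin{equation}\label{Fb}
F(b)=\log I(b)-\tau\log v+d\log c .
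\end{equation}

\noindent(i) Theorem \ref{th:chordal} with $k_j=\min(m,n-j)$ gives $h_q(X_1,\ldots,X_n)\le nF(b)+\Or(1)$ for every admissible sequence.

For the lower bound, let $n>m$ and condition on $(Y_j)_{j\le0}$. The map $(Y_1,\ldots,Y_n)\mapsto(X_1^*,\ldots,X_n^*)$ is injective, with Jacobian
$$
c^{nd}J\prod_{j=1}^nV_j^{ak_j},\qquad J:=\prod_{j=0}^{m-1}V_{-j}^{a(m-j)} .
$$
For $q<\infty$, the conditional density $p^\circ$ thus satisfies
$$
\int(p^\circ)^q=(c^{nd}J)^{1-q}\,I(b-1)^{-nq}\prod_{j=1}^nI\big(b+(q-1)a(m-k_j)\big).
$$
For $q=\infty$, we have $\|p^\circ\|_\infty=(c^{nd}J)^{-1}I(b-1)^{-n}$. In both cases \eqref{mom} and \eqref{Fb} give
\begin{equation}\label{cond}
-\tau\log\|p^\circ\|_q=nF(b)+\log J+C,
\end{equation}
with a constant $C$ not depending on $n$.

The unconditional density is $p=\Ex p^\circ$. If $q>1$, Minkowski's inequality gives $\|p\|_q\le\Ex\|p^\circ\|_q$. Moreover, $\Ex J^{-1/\tau}<\infty$, since each $V_j$ has the Beta$(b,a)$ law and $b>am$. If $q<1$, concavity gives $\int p^q\ge\Ex\int(p^\circ)^q$, and $J\ge1$. In either case \eqref{cond} yields $h_q(X_1^*,\ldots,X_n^*)\ge nF(b)-\Or(1)$.
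\medskip

\noindent(ii) Suppose that $\bar h_q(\{X_i\})=F(b)$. Fix $L\ge1$ and a measurable function $\phi:(R^d)^L\to[0,1]$. Put
$$
\bar\phi:=\Ex\phi(X_1/c,\ldots,X_L/c),\qquad \bar\phi^*:=\Ex\phi(X^*_1/c,\ldots,X^*_L/c).
$$
It suffices to prove that $\bar\phi\ge\bar\phi^*$. Applied to $\phi$ and $1-\phi$, this identifies all finite-dimensional distributions.

We perturb the test function in the direction of $\phi$. Let $M:=L+m$. Put $\phi_l:=\phi(z_{l-L+1},\ldots,z_l)$ for $l\ge M$, and $\phi_l:=0$ for $l<M$. For small $\theta>0$, define functions of $z$ by $T_l:=1$ for $l\le0$ and
\begin{equation}\label{T}
T_l:=\big(T_{l-1}+\sigma|z_l|^2T_{l-m-1}+\sigma\theta\phi_lT_{l-M}\big)_+,\qquad l\ge1 .
\end{equation}
We shall apply Lemma \ref{holder} to $T_n$. Set $\kappa:=1/v-1=a/b$, and note that $1-m\kappa=\tau/b>0$.
\smallskip

\emph{Step 1: the expectation of $T_n$.} Let $t_l:=\Ex T_l(X/c)$ and $\mu:=\Ex|X_1/c|^2$. By \eqref{mom}, $\sigma\mu=(v-1)v^m$. Consider the equation
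$$
w=1+\sigma\mu w^{-m}+\sigma\theta\bar\phi\,w^{1-M}.
$$
For $\theta=0$ it has the root $w=v$, at which the derivative of $w-\sigma\mu w^{-m}$ is $1-m\kappa>0$. For small $\theta$ it therefore has a root $w=w(\theta)$ with
\begin{equation}\label{w}
\log\frac wv=\frac{\sigma\theta\bar\phi\,v^{-M}}{1-m\kappa}+\oor(\theta).
\end{equation}
By $m$-dependence, the two factors in $|z_l|^2T_{l-m-1}$ are independent when $z=X/c$, and so are those in $\phi_lT_{l-M}$.

If $\sigma=-1$, then $w<1$ and $t_l\ge t_{l-1}-\mu t_{l-m-1}-\theta\bar\phi\,t_{l-M}$. Induction gives $t_l\ge wt_{l-1}$, so $t_n\ge w^n$. If $\sigma=+1$, then $w>1$ and $t_l\le t_{l-1}+\mu t_{l-m-1}+\theta\bar\phi\,t_{l-M}$. Induction gives $t_n\le w^{n+M}$. In both cases
\begin{equation}\label{step1}
-\tau\log t_n\le-n\tau\log w+\Or(1).
\end{equation}

\emph{Step 2: the integral of $T_n^\tau$.} Write $Z_l:=Z_{[l]}(x(z))$, with $Z_l:=1$ for $l\le0$. By \eqref{rec}, $Z_l=Z_{l-1}+\sigma|z_l|^2Z_{l-m-1}$. If $\sigma=-1$ and $T_n>0$, comparison with \eqref{T} shows inductively that $Z_l/Z_{l-1}\ge T_l/T_{l-1}>0$ for $l\le n$. Then $x(z)\in\Omega$ by Lemma \ref{shearer}(ii). For either sign we may therefore change variables by Lemma \ref{change}:
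\begin{equation}\label{tilt}
\int T_n^\tau\,dz=\Big(\prod_{j=1}^nI(\tau+ak_j)\Big)\,\Et\,r_n^\tau,\qquad r_l:=T_l/Z_l .
\end{equation}
Under $\Et$, the $Y_j$ are independent with densities proportional to $V_j^{\tau+ak_j}$. For $j\le n-m$ this density is $V_jf_b/v$. Dividing \eqref{T} by $Z_l=V_1\cdots V_l$ gives
\begin{equation}\label{r}
r_l=\big(r_{l-1}+(V_l^{-1}-1)(r_{l-1}-r_{l-m-1})+\sigma\theta\psi_lr_{l-M}\big)_+,\qquad
\psi_l:=\phi_l\,\frac{Z_{l-M}}{Z_l}.
\end{equation}
For $M\le l\le n-m$, the variable $\psi_l$ is a fixed function of $Y_{l-M+1},\ldots,Y_l$, and
\begin{equation}\label{means}
\Et(V_l^{-1}-1)=\kappa,\qquad\Et\psi_l=\bar\psi:=\bar\phi^*v^{-M}.
\end{equation}

Fix an integer $B\ge M$, and take $\lfloor(n-m)/B\rfloor$ consecutive blocks $\{i+1,\ldots,i+B\}$, $i=0,B,2B,\ldots$\,. For one such block, define $e_l:=0$ for $l<i+M$ and
\begin{equation}\label{e}
e_l:=e_{l-1}+(V_l^{-1}-1)(e_{l-1}-e_{l-m-1})+\psi_l,\qquad i+M\le l\le i+B .
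\end{equation}
Put $\xi:=\min\{e_l:\ i+B-M<l\le i+B\}$. This variable depends only on the $Y_j$ in its block, so different blocks give independent copies of $\xi$. We treat the two signs separately.

Let $\sigma=+1$. The coefficients $V_l^{-1}$ and $1-V_l^{-1}$ in \eqref{r} and \eqref{e} are nonnegative and sum to one. Hence $e_l\ge0$, and $\underline r_i:=\min\{r_l:\ i-M<l\le i\}$ is nondecreasing in $i$. Induction gives $r_l\ge\underline r_i(1+\theta e_l)$ for $i-M<l\le i+B$. Therefore $\underline r_{i+B}\ge\underline r_i(1+\theta\xi)$.

Let $\sigma=-1$. Now $V_l^{-1}-1\ge0$, so $e_l$ is nondecreasing and $r_l$ is nonincreasing. If $r_{i+B}>0$, the positive part in \eqref{r} can be dropped for $l\le i+B$. Since $r_{l-M}\ge r_{i+B}$, induction gives $r_{l-1}-r_l\ge\theta r_{i+B}(e_l-e_{l-1})$. Summing over the block, we obtain $r_{i+B}\le r_i/(1+\theta\xi)$. This also holds if $r_{i+B}=0$.

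In both cases, $r_n^\tau$ is at most the product of $(1+\theta\xi)^{-|\tau|}$ over the blocks. Combining Lemma \ref{holder} with \eqref{Fb}, \eqref{step1} and \eqref{tilt}, we find
$$
\bar h_q(\{X_i\})\le F(b)+\frac1B\log\Et(1+\theta\xi)^{-|\tau|}-\tau\log\frac wv .
$$
The left side equals $F(b)$. The variable $\xi$ is nonnegative and integrable, since $V_l$ is independent of the earlier terms in \eqref{e}. Subtract $F(b)$, divide by $\theta$, and let $\theta\downarrow0$. By \eqref{w} and the identity $-\tau\sigma=|\tau|$,
\begin{equation}\label{key}
\frac{\Et\xi}B\le\frac{\bar\phi\,v^{-M}}{1-m\kappa}.
\end{equation}

\emph{Step 3: long blocks.} Take $i=0$. We claim that $\Et|e_l-e_{l-1}|$ is bounded uniformly in $l$ and $B$. This is clear for $m=0$. If $\sigma=-1$, the increments are nonnegative, and \eqref{means} and \eqref{e} bound their means by $\bar\psi/(1-m\kappa)$, by induction.

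If $\sigma=+1$ and $m\ge1$, let $D_l$ be the difference between the largest and the smallest of $e_{l-m},\ldots,e_l$. For $l\ge M-1$, each of $e_l,\ldots,e_{l+m}$ is a convex combination of $e_{l-m},\ldots,e_l$, plus a term between $0$ and $\psi_{l+1}+\cdots+\psi_{l+m}$. In each combination, $e_l$ has weight at least $(V_{l+1}\cdots V_{l+m})^{-1}$. This lower bound is independent of $D_l$ and has mean $v^{-m}$. Thus
$$
\Et D_{l+m}\le(1-v^{-m})\,\Et D_l+m\bar\psi .
$$
Since $D_{M-1}=0$, the claim follows.

Now take expectations in \eqref{e} and sum over $l$. The sum telescopes to
$$
\Et e_B=\kappa\sum_{j=1}^m\Et e_{B-j}+(B-M+1)\bar\psi .
$$
By the claim, $(1-m\kappa)\Et e_B=B\bar\psi+\Or(1)$ and $\Et\xi=\Et e_B+\Or(1)$ as $B\to\infty$. The left side of \eqref{key} therefore tends to $\bar\phi^*v^{-M}/(1-m\kappa)$. Hence $\bar\phi^*\le\bar\phi$, as required.
\medskip

\noindent(iii) Use the maximizers of orders $q'\downarrow q_{m+1}$, as in the proof of Theorem \ref{th:chordal}(ii). \hfill$\Box$
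\bigskip

\noindent\textit{Proof of Proposition \ref{burg}.} The constraints give $\Ex\varepsilon_i^2=s^2$. The Yule--Walker polynomial has no zeros in the closed unit disk, so $X_i$ is a function of $(\varepsilon_j)_{j\le i}$. The vector
$$
(X_1,\ldots,X_k,\varepsilon_{k+1},\ldots,\varepsilon_n)
$$
is a linear image of $(X_1,\ldots,X_n)$ with determinant one, and so has the same entropy. It is $G$-dependent for the graph of $m$-dependence with all edges inside $[k+m]$ added. This graph is chordal in its natural order, and $k_j=m$ for all but at most $k+m$ indices. After rescaling the coordinates, Theorem \ref{th:chordal} gives
$$
h_q(X_1,\ldots,X_n)\le n\big(F(\tau+m/2)+\log s\big)+\Or(1).
$$

Now let $\varepsilon_i=sX_i^*$. This is a white noise, so the stationary autoregression has the prescribed autocovariances. Given $(Y_j)_{j\le0}$, the vector $(X_1,\ldots,X_n)$ is an affine image of $(X_1^*,\ldots,X_n^*)$ with determinant $s^n$. Thus \eqref{cond} holds for it with the additional term $n\log s$. Minkowski's inequality gives the matching lower bound as before. \hfill$\Box$

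\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bunte, C., Lapidoth, A.\ (2016), `Maximum R\'enyi entropy rate', {\it IEEE Trans.\ Inform.\ Theory}, 62, 1193--1205.

Costa, J., Hero, A., Vignat, C.\ (2003), `On solutions to multivariate maximum $\alpha$-entropy problems', {\it Lecture Notes in Comput.\ Sci.}, 2683, 211--226.

Cover, T.M., Thomas, J.A.\ (2006), {\it Elements of Information Theory}, 2nd ed., Hoboken: Wiley.

Danielewska, I., Ko{\l}odziejek, B., Weso{\l}owski, J., Zeng, X.\ (2023), `Graphical negative multinomial and multinomial models with Dirichlet-type priors', preprint arXiv:2301.06058.

Fulkerson, D.R., Gross, O.A.\ (1965), `Incidence matrices and interval graphs', {\it Pacific J.\ Math.}, 15, 835--855.

Johnson, O., Vignat, C.\ (2007), `Some results concerning maximum R\'enyi entropy distributions', {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 43, 339--351.

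K\"allberg, D., Leonenko, N., Seleznjev, O.\ (2013), `Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence', preprint arXiv:1303.1743.

Lutwak, E., Yang, D., Zhang, G.\ (2007), `Moment-entropy inequalities for a random vector', {\it IEEE Trans.\ Inform.\ Theory}, 53, 1603--1607.

Radchenko, D., Rodriguez Villegas, F.\ (2021), `Independence polynomials and hypergeometric series', {\it Bull.\ Lond.\ Math.\ Soc.}, 53, 1834--1848.

Scott, A.D., Sokal, A.D.\ (2005), `The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma', {\it J.\ Stat.\ Phys.}, 118, 1151--1261.

Shearer, J.B.\ (1985), `On a problem of Spencer', {\it Combinatorica}, 5, 241--245.
}

\end{document}
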